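\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{retheorem}{Theorem}
\newtheorem*{relemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\setlist[enumerate]{parsep=0pt,topsep=2pt,itemsep=1pt,leftmargin=*}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gE}{\mathcal{E}}

\title{Approximate Federated Equilibria via a Damped Best Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated instrumental variable analysis estimates a causal response from data that stay with their owners. Its estimator solves a zero-sum game whose payoff is averaged over the clients, so one needs to know whether the solution also serves each individual client. The main theorem of Geetika, Tyagi and Chatterjee (2025) says that it does: under bounded heterogeneity, a local minimax point of the averaged game is an approximate equilibrium for every client, with an explicit range of errors. In this work, we give a short, self-contained proof of that theorem. We replace the perturbation analysis of Schur complements by one evaluation of the client's Hessian form, at a damped copy of the federated best response. The argument needs only completion of the square. It recovers the whole original range of errors, and its constant is never larger than the original one.
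\end{abstract}

\section{Introduction}
\label{sec:intro}
Federated learning \citep{mcmahan} lets institutions such as hospitals fit a common model without pooling their records. When the goal is the effect of a treatment, unobserved confounders can bias such a fit. Instrumental variable (IV) analysis removes the bias through moment conditions, which can be solved by the generalized method of moments (GMM) of \citet{hansen}. \citet{bennett} cast GMM as a zero-sum game between two neural networks, and \citet{gtc} carried this game to the federated setting under the name \textsc{FedDeepGMM}.

The main result of \citet{gtc}, their Theorem~1, transfers local optimality from the server to the clients. Its substantial part is a lower bound on the Schur complement $S^i$ of a client's Hessian in terms of the federated Schur complement $S$. Their proof expands $S^i-S$ into four matrix terms, rewrites a difference of inverses by the resolvent identity, bounds each product in spectral norm, and returns to eigenvalues by Weyl's inequality.

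The game suggests a more direct route. The number $x^\top S^ix$ is the best second-order payoff that the client's max-player can obtain against a move $x$. Any single reply therefore gives a lower bound. Two points need care:
\begin{enumerate}[label=(\Alph*)]
\item The client's own best reply involves the inverse of a block of its Hessian, which is the object we want to avoid estimating.
\item The federated best reply avoids that inverse, but it can overshoot. It is not good enough to give the constant in the theorem; see Section~\ref{sec:example}.
\end{enumerate}
Shortening the federated reply by a scalar factor settles both. Our contributions are as follows.
\begin{enumerate}
\item We prove Theorem~1 of \citet{gtc} under its original assumptions. The Schur complement estimate becomes the single chain of inequalities~\eqref{eq:chain}.
\item The same chain gives a constant that is at most the original one, and that stays bounded as the client's max-player block approaches singularity.
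\item The definition and the proof in that paper use two slightly different Schur complements. Our argument covers both with no further computation.
\end{enumerate}

\subsection{Related work}
Local minimax points and their optimality conditions are due to \citet{jin}. \citet{fiez} studied the related differential Stackelberg equilibria. The closest work to ours is \citet{gtc}, from which we take the setting, the assumptions, the notion of federated equilibrium and the statement to be proved. We know of no other proof of that statement. Their results on consistency and on limit points of gradient descent ascent are separate theorems, which we do not treat. \citet{guo} survey the surrounding work on federated causal inference.

The description of a Schur complement as the optimal value of a quadratic form is classical; see \citet{anderson}, \citet{limathias} and \citet[Appendix~A.5.5]{boyd}. So is bounding a perturbed optimal value at a trial point built from the unperturbed optimizer \citep{bonnans}. \citet{stewart} gave perturbation bounds for Schur complements in positive semidefinite matrices, and \citet{park} used trial vectors to bound the eigenvalues of Schur complements in saddle point systems. We claim neither principle as new. What we add is
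\begin{enumerate}[label=(\alph*)]
\item the choice of a damped trial point, which lets these principles reach the full federated theorem, and
\item the improved constant that results from this choice.
\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}
Client $i\in[N]$ holds $n_i$ samples $(X^i_j,Y^i_j,Z^i_j)$ of a treatment, an outcome and an instrument. Given a response model $g(\cdot;\theta)$, a moment function $f(\cdot;\tau)$ and a fixed reference parameter $\tilde\theta$, its GMM payoff is
\[
U^i(\theta,\tau)=\frac1{n_i}\sum_{j=1}^{n_i}\Big[f(Z^i_j;\tau)\big(Y^i_j-g(X^i_j;\theta)\big)-\tfrac14f(Z^i_j;\tau)^2\big(Y^i_j-g(X^i_j;\tilde\theta)\big)^2\Big].
\]
The federated game is
\[
\min_{\theta\in\Theta}\ \sup_{\tau\in\gT}\ U(\theta,\tau),\qquad U:=\frac1N\sum_{i=1}^NU^i .
\]
The particular form of $U^i$ plays no role below. The parameter sets $\Theta\subseteq\mathbb R^d$ and $\gT\subseteq\mathbb R^k$ are open. Thus solutions are interior points, as is implicit in the stationarity conditions of \citet{gtc}. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\succeq$ for the positive semidefinite order.

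\section{Federated Equilibrium Solutions}
\label{sec:res}
\subsection{Federated Sequential Game}
The min-player moves first and the max-player replies. We make the four assumptions of \citet{gtc}, each for every $i\in[N]$ and throughout $\Theta\times\gT$.

\begin{assumption}\label{as:c2}
$U^i$ is of class $C^2$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:lip}
The maps $\nabla_\theta U^i$ and $\nabla_\tau U^i$ are $L$-Lipschitz in $(\theta,\tau)$.
\end{assumption}

\begin{assumption}[Gradient Dissimilarity]\label{as:grad}
$\|\nabla_\theta(U^i-U)\|\le\zeta^i_\theta$ and $\|\nabla_\tau(U^i-U)\|\le\zeta^i_\tau$.
\end{assumption}

\begin{assumption}[Hessian Dissimilarity]\label{as:hess}
The $\theta\theta$, $\tau\tau$, $\theta\tau$ and $\tau\theta$ blocks of $\nabla^2(U^i-U)$ have norms at most $\rho^i_\theta$, $\rho^i_\tau$, $\rho^i_{\theta\tau}$ and $\rho^i_{\tau\theta}$, respectively.
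\end{assumption}

\begin{definition}[Exact and approximate local minimax points; \citealp{jin,gtc}]\label{def:minimax}
Let $\varepsilon\ge0$. We call $(\hat\theta,\hat\tau)$ an $\varepsilon$-approximate local minimax point of a function $V$ if there are $\delta_0>0$ and a function $h\ge0$, with $h(\delta)\to0$ as $\delta\to0$, such that
\begin{equation}\label{eq:minimax}
V(\hat\theta,\tau)-\varepsilon\le V(\hat\theta,\hat\tau)\le\max_{\|\tau'-\hat\tau\|\le h(\delta)}V(\theta,\tau')+\varepsilon
\end{equation}
whenever $0<\delta\le\delta_0$, $\|\theta-\hat\theta\|\le\delta$ and $\|\tau-\hat\tau\|\le\delta$. For $\varepsilon=0$ we call it a local minimax point.
\end{definition}

From now on, derivatives written without arguments are taken at $(\hat\theta,\hat\tau)$. We need only the elementary part of the known necessary conditions, which we reprove in Appendix~\ref{ap:lemma}.

\begin{lemma}[Part of Propositions 18 and 19 of \citealp{jin}]\label{lem:nec}
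Under Assumption~\ref{as:c2}, a local minimax point of $U$ has $\nabla U=0$ and $\nabla^2_{\tau\tau}U\preceq0$.
\end{lemma}

We name the Hessian blocks
\[
A:=\nabla^2_{\theta\theta}U,\qquad C:=\nabla^2_{\tau\theta}U\in\mathbb R^{k\times d},\qquad P:=-\nabla^2_{\tau\tau}U,
\]
and write $A^i,C^i,P^i$ for those of $U^i$. When the inverses exist, the federated, client and mixed Schur complements are
\[
S:=A+C^\top P^{-1}C,\qquad
S^i:=A^i+(C^i)^\top(P^i)^{-1}C^i,\qquad
\tilde S^i:=A^i+(C^i)^\top P^{-1}C^i .
\]
Definition~3 of \citet{gtc} is printed with $\tilde S^i$, whereas their proof treats $S^i$. We require the condition for both, so that either reading is covered.

\begin{definition}[$\gE$-approximate federated equilibrium; after \citealp{gtc}]\label{def:fed}
Let $\gE=\{\varepsilon^i\}_{i=1}^N$. We call $(\hat\theta,\hat\tau)$ an $\gE$-approximate federated equilibrium if, for every $i$, it is an $\varepsilon^i$-approximate local minimax point of $U^i$ and the following hold.
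\begin{enumerate}
\item \textbf{First-order condition:} $\|\nabla_\theta U^i\|\le\varepsilon^i$ and $\|\nabla_\tau U^i\|\le\varepsilon^i$.
\item \textbf{Second-order condition:} $\nabla^2_{\tau\tau}U^i\preceq-\varepsilon^iI$, $\ S^i\succeq\varepsilon^iI$ and $\tilde S^i\succeq\varepsilon^iI$.
\end{enumerate}
\end{definition}

The original definition also lists a strict sufficient condition, which we address in Remark~\ref{rem:strict}. In the theorem below, $B^i$ is the constant of \citet{gtc} with its terms collected, and $\bar B^i$ is the constant that our proof produces.

\begin{theorem}[Theorem 1 of \citealp{gtc}, with an improved constant]\label{thm:main}
Let Assumptions~\ref{as:c2}--\ref{as:hess} hold and let $(\hat\theta,\hat\tau)$ be a local minimax point of $U$. Put $\alpha:=|\lambda_{\max}(\nabla^2_{\tau\tau}U)|$ and $\alpha^i:=|\lambda_{\max}(\nabla^2_{\tau\tau}U^i)|$, and suppose that $\rho^i_\tau<\alpha$ for every $i$. Then $P$ and all $P^i$ are positive definite. With $\beta:=\lambda_{\min}(S)$ and
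\begin{equation}\label{eq:B}
B^i:=\rho^i_\theta+\frac{L}{\alpha^i}\Big(\rho^i_{\theta\tau}+\rho^i_{\tau\theta}+\frac{L\rho^i_\tau}{\alpha}\Big),\qquad
\bar B^i:=\rho^i_\theta+\frac{L}{\alpha+\rho^i_\tau}\Big(\rho^i_{\theta\tau}+\rho^i_{\tau\theta}+\frac{L\rho^i_\tau}{\alpha}\Big),
\end{equation}
we have $\bar B^i\le B^i$ and
\begin{equation}\label{eq:curv}
P^i\succeq(\alpha-\rho^i_\tau)I,\qquad S^i\succeq(\beta-\bar B^i)I,\qquad \tilde S^i\succeq(\beta-\bar B^i)I .
\end{equation}
The point $(\hat\theta,\hat\tau)$ is an $\gE$-approximate federated equilibrium whenever
\begin{equation}\label{eq:range}
\max\{\zeta^i_\theta,\zeta^i_\tau\}\le\varepsilon^i\le\min\{\alpha-\rho^i_\tau,\ \beta-\bar B^i\}\qquad\text{for all }i\in[N].
\end{equation}
In particular, this holds on the original range, which is \eqref{eq:range} with $B^i$ in place of $\bar B^i$.
\end{theorem}

Appendix~\ref{ap:main} contains the proof. The idea is that the client's max-player answers a move $x$ with
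\[
\frac{\alpha}{\alpha+\rho^i_\tau}\,P^{-1}Cx .
\]
Here $P^{-1}Cx$ is the best reply in the quadratic approximation of the federated game. The scalar factor allows for a client whose payoff is more concave in $\tau$, by up to $\rho^i_\tau$.

\begin{remark}
The original statement prints the side condition $B^i>\beta$, under which its range is empty. The intended condition is $B^i<\beta$, as used inside the original proof. Theorem~\ref{thm:main} assumes neither, and so includes the intended case.
\end{remark}

\begin{remark}\label{rem:strict}
If $B^i<\beta$, then \eqref{eq:curv} gives $\nabla^2_{\tau\tau}U^i\prec0$ and $S^i\succ0$, so each client has the curvature of a strict local minimax point. The sufficient condition in Definition~3 of \citet{gtc} asks for $\nabla^2_{\tau\tau}U^i\prec-\varepsilon^iI$ and a Schur complement $\succ\varepsilon^iI$. By \eqref{eq:curv} and $S\succeq\beta I$, this holds for each of $S$, $S^i$ and $\tilde S^i$ when $\varepsilon^i$ is below the right endpoint of \eqref{eq:range}. At that endpoint the strict inequalities can fail, even for identical clients. Our proof verifies Definition~\ref{def:fed} directly, endpoints included.
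\end{remark}

\subsection{An Example}
\label{sec:example}
Take $N=2$, $\Theta=\gT=(-\frac12,\frac12)$ and
\[
U^1=3\theta\tau-\tfrac34\tau^2,\qquad U^2=3\theta\tau-\tfrac14\tau^2,\qquad U=3\theta\tau-\tfrac12\tau^2 .
\]
Since $U(0,\tau)\le0=U(\theta,0)$, the origin is a local minimax point, with $\alpha=1$ and $\beta=9$. The assumptions hold with $L^2=\frac{45}4$, $\rho^i_\tau=\frac12$, $\zeta^i_\tau=\frac14$ and all other dissimilarities zero. Thus $B^1=\bar B^1=\bar B^2=\frac{15}4$ and $B^2=\frac{45}4$.

\textbf{Damping is needed.} The Hessian form of client~1 is $6xy-\frac32y^2$. Against $x=1$, the federated best reply $y=3$ earns $\frac92$, which is less than the required $\beta-B^1=\frac{21}4$. The damped reply $y=2$ earns $6$, which is exactly $S^1$.

\textbf{The range can be strictly larger.} Since $B^2>\beta$, the original range is empty for client~2. Theorem~\ref{thm:main} admits every $\varepsilon^1,\varepsilon^2\in[\frac14,\frac12]$. The gain is possible because we bound $S^i$ only from below, which is all that the theorem asks. The original proof bounds $\|S^i-S\|$, and so also pays for the harmless excess of $S^2=18$ over $S=9$.

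\section*{An Open Problem}
For $\varepsilon>0$, condition \eqref{eq:minimax} follows from continuity, because $\delta_0$ may be arbitrarily small. The content of Theorem~\ref{thm:main} therefore lies in its gradient and curvature bounds. The consistency theorem of \citet{gtc}, by contrast, assumes an approximate equilibrium inequality over the whole parameter sets. It would be useful to identify conditions on the networks $f$ and $g$ under which the local bounds imply that inequality.

\begin{thebibliography}{99}
\bibitem[Anderson and Trapp(1975)]{anderson}
W.~N. Anderson, Jr. and G.~E. Trapp. Shorted operators. II. \emph{SIAM Journal on Applied Mathematics}, 28(1):60--71, 1975.

\bibitem[Bennett et~al.(2019)]{bennett}
A.~Bennett, N.~Kallus, and T.~Schnabel. Deep generalized method of moments for instrumental variable analysis. In \emph{NeurIPS}, 2019.

\bibitem[Bonnans and Shapiro(2000)]{bonnans}
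J.~F. Bonnans and A.~Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem[Boyd and Vandenberghe(2004)]{boyd}
S.~Boyd and L.~Vandenberghe. \emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem[Fiez et~al.(2019)]{fiez}
T.~Fiez, B.~Chasnov, and L.~J. Ratliff. Convergence of learning dynamics in Stackelberg games. arXiv:1906.01217, 2019.

\bibitem[Geetika et~al.(2025)]{gtc}
Geetika, S.~Tyagi, and B.~Chatterjee. Federated instrumental variable analysis via federated generalized method of moments. arXiv:2505.21012, 2025.

\bibitem[Guo et~al.(2026)]{guo}
X.~Guo, Y.~Wang, G.~Xiang, X.~Tang, K.~Yu, H.~Yu, and Q.~Yang. A survey on federated causal discovery and inference. arXiv:2606.23741, 2026.

\bibitem[Hansen(1982)]{hansen}
L.~P. Hansen. Large sample properties of generalized method of moments estimators. \emph{Econometrica}, 50(4):1029--1054, 1982.

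\bibitem[Jin et~al.(2020)]{jin}
C.~Jin, P.~Netrapalli, and M.~I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? In \emph{ICML}, 2020. arXiv:1902.00618.

\bibitem[Li and Mathias(2000)]{limathias}
C.-K. Li and R.~Mathias. Extremal characterizations of the Schur complement and resulting inequalities. \emph{SIAM Review}, 42(2):233--246, 2000.

\bibitem[McMahan et~al.(2017)]{mcmahan}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.

\bibitem[Park(2025)]{park}
J.~Park. Variational estimates for Schur complements of symmetric saddle point problems. arXiv:2509.11434, 2025.

\bibitem[Stewart(1995)]{stewart}
G.~W. Stewart. On the perturbation of Schur complements in positive semidefinite matrices. Technical Report UMIACS-TR-95-38, University of Maryland, 1995.
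\end{thebibliography}

\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:nec}}
\label{ap:lemma}
\begin{relemma}[Restatement of Lemma~\ref{lem:nec}]
Under Assumption~\ref{as:c2}, a local minimax point of $U$ has $\nabla U=0$ and $\nabla^2_{\tau\tau}U\preceq0$.
\end{relemma}
\begin{proof}
Since $\hat\tau$ is a local maximizer of $U(\hat\theta,\cdot)$, we have $\nabla_\tau U=0$ and $\nabla^2_{\tau\tau}U\preceq0$. If $\nabla_\theta U\ne0$, there is a unit vector $v$ with $v^\top\nabla_\theta U(\theta,\tau)<0$ throughout a neighborhood of $(\hat\theta,\hat\tau)$. For small $\delta$ and every $\tau'$ with $\|\tau'-\hat\tau\|\le h(\delta)$, it follows that $U(\hat\theta+\delta v,\tau')<U(\hat\theta,\tau')\le U(\hat\theta,\hat\tau)$. This contradicts the second inequality in \eqref{eq:minimax}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{ap:main}
\begin{retheorem}[Restatement of Theorem~\ref{thm:main}]
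Under Assumptions~\ref{as:c2}--\ref{as:hess}, let $(\hat\theta,\hat\tau)$ be a local minimax point of $U$ with $\rho^i_\tau<\alpha$ for all $i$. Then $P,P^i\succ0$, $\bar B^i\le B^i$, the bounds \eqref{eq:curv} hold, and $(\hat\theta,\hat\tau)$ is an $\gE$-approximate federated equilibrium for every $\gE$ satisfying \eqref{eq:range}.
\end{retheorem}
\begin{proof}
Fix a client $i$ and drop the superscript on the $\rho$'s and $\zeta$'s. By Lemma~\ref{lem:nec}, $\nabla U=0$ and $\lambda_{\min}(P)=\alpha>0$. On the unit sphere the quadratic forms of $P^i$ and $P$ differ by at most $\rho_\tau$, and hence so do their minima. Thus
\[
0<\alpha-\rho_\tau\le\lambda_{\min}(P^i)=\alpha^i\le\alpha+\rho_\tau ,
\]
which gives both $P^i\succeq(\alpha-\rho_\tau)I$ and $\bar B^i\le B^i$.

\medskip\noindent\textbf{The damped reply.} Let $Q$ and $Q^i$ be the Hessian forms of $U$ and $U^i$. Completing the square gives
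\begin{equation}\label{eq:square}
Q(x,y):=x^\top Ax+2y^\top Cx-y^\top Py
=x^\top Sx-(y-P^{-1}Cx)^\top P\,(y-P^{-1}Cx).
\end{equation}
The same identity for $Q^i$ shows that $x^\top S^ix\ge Q^i(x,y)$ for all $x$ and $y$.

Fix a unit vector $x$, and set $y:=P^{-1}Cx$ and $t:=\alpha/(\alpha+\rho_\tau)$. By Assumption~\ref{as:lip}, the average $\nabla_\tau U$ is $L$-Lipschitz, so $\|C\|\le L$. Hence $\|y\|\le L/\alpha$ and $y^\top Py=y^\top Cx\le L^2/\alpha$, and \eqref{eq:square} gives $Q(x,ty)\ge\beta-(1-t)^2L^2/\alpha$. By Assumption~\ref{as:hess},
\begin{equation}\label{eq:chain}
\begin{aligned}
x^\top S^ix\ \ge\ Q^i(x,ty)
&\ge Q(x,ty)-\rho_\theta-(\rho_{\theta\tau}+\rho_{\tau\theta})\,t\|y\|-\rho_\tau t^2\|y\|^2\\
&\ge\beta-\rho_\theta-(\rho_{\theta\tau}+\rho_{\tau\theta})\frac{tL}{\alpha}-\big[\alpha(1-t)^2+\rho_\tau t^2\big]\frac{L^2}{\alpha^2}
\ =\ \beta-\bar B^i .
\end{aligned}
\end{equation}
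For the last equality, $\alpha(1-t)=\rho_\tau t$ makes the bracket equal to $\rho_\tau t$, and $tL/\alpha=L/(\alpha+\rho_\tau)$. The chain uses nothing about $P^i$ except $P^i\succ0$ and $\|P^i-P\|\le\rho_\tau$. It therefore also holds with $P$ in place of $P^i$, that is, for $\tilde S^i$. This proves \eqref{eq:curv}.

\medskip\noindent\textbf{The equilibrium conditions.} Let $\varepsilon^i$ satisfy \eqref{eq:range}. The second-order condition follows from \eqref{eq:curv}. The first-order condition follows from Assumption~\ref{as:grad}, because $\nabla U=0$. It remains to check \eqref{eq:minimax} for $U^i$. If $\varepsilon^i>0$, it holds for small $\delta_0$ by continuity, with $h(\delta)=\delta$ and $\tau'=\hat\tau$. If $\varepsilon^i=0$, then $\zeta_\theta=\zeta_\tau=0$, so $U^i-U$ is constant near $(\hat\theta,\hat\tau)$. After shrinking $\delta_0$, the function $U^i$ then inherits \eqref{eq:minimax} from $U$.
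\end{proof}

\end{document}
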